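Claude

*Autonomous unpublished manuscript*

Research article

# Sharp convergence thresholds for projection methods for the split feasibility problem with an unbounded operator

**Abstract:** A linesearch frees the relaxed CQ algorithm from knowing the norm of the operator. We ask whether this norm has to be finite. We consider consistent problems with a closed, densely defined operator $A$, under regularity estimates that let the $n$-th power of $A$ grow like $\rho_n^n$ on the data. For Lipschitz level functions, the one for $Q$ being coercive, the two-step linesearch method of Suantai et al. has best residual $O((\sum_{k\le n}\rho_k^{-2})^{-1/2})$, with a constant independent of $A$. Whenever $\sum\rho_k^{-2}<\infty$, it can stall, even for $A=d/dt$. An inertial method with exact projections has residual $O((\sum_{k\le n}\rho_k^{-1})^{-1})$, and we prove a lower bound of the same order for all span methods. Finally, we give a half-space method that converges weakly on all consistent problems with data in a given invariant pair of subspaces if and only if the associated moment problems are determinate. If they are not, every span method fails on one such problem.

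## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A$ be a linear operator from $H_1$ to $H_2$ with domain $D(A)$. The split feasibility problem **(SFP)** of Censor and Elfving [10] is to

$$\text{find } x^*\in C\cap D(A)\ \text{ with }\ Ax^*\in Q. \tag{1.1}$$

It is customary to assume that $A$ is bounded. This excludes differential operators on $L^2$. Discretization does not remove the difficulty, since the matrix norms tend to infinity as the mesh is refined.

For bounded $A$, Byrne [6] introduced the CQ algorithm

$$x_{k+1}=P_C(x_k-\alpha A^*(I-P_Q)Ax_k),\qquad 0<\alpha<2/\|A\|^2 .$$

For level sets $C=\{c\le0\}$ and $Q=\{q\le0\}$, Yang [24] replaced $C$ and $Q$ by the half-spaces

$$C_k=\{x: c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad Q_k=\{y: q(Ax_k)+\langle\zeta_k,y-Ax_k\rangle\le0\}, \tag{1.2}$$

where $\xi_k\in\partial c(x_k)$ and $\zeta_k\in\partial q(Ax_k)$.

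The need to know $\|A\|$ was removed by the linesearches of Qu and Xiu [20] and Gibali et al. [11], and by the stepsizes of López et al. [15]. With $F_k(x)=\frac12\|(I-P_{Q_k})Ax\|^2$, Suantai et al. [23] later proposed the following method.

**Algorithm 1.1.** Fix $\gamma>0$, $\ell\in(0,1)$, $\mu\in(0,\frac14)$ and $x_1$. Compute

$$y_k=P_{C_k}(x_k-\alpha_k\nabla F_k(x_k)),\qquad x_{k+1}=P_{C_k}(y_k-\alpha_k\nabla F_k(y_k)),$$

where $\alpha_k$ is the first of $\gamma,\gamma\ell,\gamma\ell^2,\dots$ for which

$$\alpha_k\max\{\|\nabla F_k(x_{k+1})-\nabla F_k(y_k)\|,\|\nabla F_k(y_k)-\nabla F_k(x_k)\|\}\le\mu(\|x_{k+1}-y_k\|+\|y_k-x_k\|). \tag{1.3}$$

We speak of a *warm start* if the search begins at $\alpha_{k-1}$ instead, with $\alpha_0=\gamma$.

The norm of $A$ does not appear in this algorithm, but its convergence proof bounds $\alpha_k$ from below in terms of $\|A\|^{-2}$. Linesearch theory for non-Lipschitz gradients [4] does not cover unbounded $A$ either, since it needs continuity of the gradient. The graph norm makes $A$ bounded, but the adjoint then contains $(I+A^*A)^{-1}$, the kind of inverse that CQ methods are meant to avoid.

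The closest earlier work concerns linear equations. Olver [19] studied GMRES for the differentiation operator. Caruso and Michelangeli [8, 9] studied Krylov solvability and conjugate gradients for unbounded operators, where the quasi-analytic vectors of Nussbaum [18] play a role. We know of no corresponding theory for linesearch methods or for the problem **(SFP)**.

We develop such a theory here. The regularity of the data is measured by a sequence $(\rho_n)$ through assumptions (A1)–(A4) of Section 2.

- Under (A1)–(A3), the best residual of Algorithm 1.1 tends to zero on every problem if and only if $\sum\rho_n^{-2}=\infty$ (Theorems 3.3 and 3.4). With a warm start, the criterion is exact for each linear equation whose spectral measure is not purely atomic (Theorem 3.5).
- Under (A2) and (A4), an inertial method with exact projections needs only the Denjoy–Carleman condition $\sum\rho_n^{-1}=\infty$. Its rate is matched by a lower bound for all span methods (Theorems 3.7 and 3.8).
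- If the data merely belong to invariant subspaces, the exact condition is determinacy of a moment problem. Under this condition a half-space method converges (Theorem 3.11).

## 2. Preliminaries

From now on $A$ is closed and densely defined, and the solution set $S$ of (1.1) is nonempty. The functions $c$ and $q$ are continuous and convex, with subdifferentials bounded on bounded sets. We fix selections $\xi(x)\in\partial c(x)$ and $\zeta(y)\in\partial q(y)$ and use them in (1.2). Our notation is as follows:

- $\rightharpoonup$ is weak convergence and $d_C$ is the distance to $C$;
- $t_+=\max\{t,0\}$ and $\log_+t=(\log t)_+$;
- $\hat u=u/\|u\|$ for $u\ne0$, and $\hat 0=0$;
- $R(x)=\max\{c(x),q(Ax),0\}$ is the *residual*.

We need five definitions.

(1) For integers $n\ge0$ put $\|x\|_n=\|(I+A^*A)^{n/2}x\|$ on $H_1$ and $\|y\|_n=\|(I+AA^*)^{n/2}y\|$ on $H_2$. A vector is *smooth* if all these norms are finite. The polar decomposition, the spectral theorem and Hölder's inequality give

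$$\|Ax\|_n\le\|x\|_{n+1},\qquad \|A^*y\|_n\le\|y\|_{n+1},\qquad \|x\|_1^2=\|x\|^2+\|Ax\|^2, \tag{2.1}$$

$$\|u\|_n\ge\|u\|_1\,(\|u\|_1/\|u\|)^{n-1}\qquad(u\neq0,\ n\ge1). \tag{2.2}$$

(2) A *weight* is a sequence $2\le\rho_1\le\rho_2\le\cdots$, with the convention $\rho_0^0=1$. A vector $u$ is *of class $\rho$* if $\sup_n\|u\|_n/\rho_n^n<\infty$.

(3) Given a weight and $K\ge1$, we consider the following assumptions. The inequalities are required for all $n\ge0$.

- **(A1)** $c$ and $q$ are 1-Lipschitz, and $\|y\|\le K(1+q(y)_+)$ for all $y$.
- **(A2)** $\|x_1\|_n\le K\rho_n^n$, and $\|x_1-z\|\le K$ for some $z\in S$.
- **(A3)** For smooth $x$, $\ \|\widehat{\xi(x)}\|_n\le K\big(\rho_n^n+\|x\|_n/(1+\|x\|)\big)$, and likewise for $\zeta$.
- **(A4)** For smooth $x$, $\ \|P_Cx\|_n\le K\big(\|x\|_n+(1+\|x\|)\rho_n^n\big)$, and likewise for $P_Q$.

Assumption (A3) holds for the distance to a ball of radius $r>0$ with center $b$ of class $\rho$, if we take the subgradient $0$ on the ball. Indeed, outside the ball the unit normal is $(y-b)/\|y-b\|$, and $1+\|y\|\le(1+(1+\|b\|)/r)\|y-b\|$. It also holds for affine functions with gradients of class $\rho$, and for finite maxima of these examples. Assumption (A4) holds for points, balls and polyhedra with centers or normals of class $\rho$. If $A$ is bounded, then (A2)–(A4) always hold with $\rho_n=2+\|A\|$ and a suitable $K$.

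(4) A *span method* starts from $x_1$ and the zero vectors. It forms new vectors only by taking arbitrary linear combinations and by applying $A$, $A^*$, $\xi$, $\zeta$, $P_C$ or $P_Q$. All algorithms in this paper are span methods.

By *the equation $Ax=b$* we mean the problem with $c=0$, $q(y)=\|y-b\|$, $\zeta(y)=\widehat{y-b}$ and $x_1=0$. For this problem, the points of $H_1$ reachable with $m$ applications of $A^*$ lie in

$$\mathcal K_m=\operatorname{span}\{A^*(AA^*)^jb:\ 0\le j<m\}. \tag{2.3}$$

(5) A positive measure on $\mathbb R$ with finite moments is *determinate* if no other positive measure on $\mathbb R$ has the same moments. We write $\nu_y$ for the spectral measure of $y\in H_2$ with respect to $AA^*$. A smooth $y$ is *determinate* if $\nu_y$ is.

The next two lemmas are classical.

**Lemma 2.1.** [2]

(1) *If $\langle w_k,w-w'\rangle$ converges for all $w,w'$ in a set $\Omega$, then $\{w_k\}$ has at most one weak cluster point in $\Omega$. This applies if $\|w_k-w\|$ converges for every $w\in\Omega$.*

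(2) *If $\{Ax_k\}$ is bounded and $R(x_k)\to0$, then all weak cluster points of $\{x_k\}$ lie in $S$.*

Part (2) holds because the graph of $A$ is weakly closed and $c,q$ are weakly lower semicontinuous.

**Lemma 2.2.** [1, 7, 22] *Let $\nu$ be a positive measure with finite moments $m_n$. Let $\Lambda(\nu)$ be the infimum of $\int\pi^2d\nu$ over the polynomials $\pi$ with $\pi(0)=1$.*

(1) *If $\nu$ is determinate, then $\Lambda(\nu)=\nu(\{0\})$. Otherwise $\Lambda(\nu)>0$.*

(2) *If $\nu$ is carried by $(0,\infty)$ and $\sum m_n^{-1/(2n)}=\infty$, then $\nu$ is determinate.*

Translation preserves determinacy. Hence a smooth $y$ with $\sum\|y\|_n^{-1/n}=\infty$ is determinate.

## 3. Main results

We write $B\ge1$ for constants that depend only on $K,\rho,\gamma,\ell,\mu$ and may change from line to line. The notation $a\lesssim b$ means $a\le Bb$. For a given $s\ge2$ we put

$$[u]_m=1+\max_{0\le n\le m}s^{-n}\|u\|_n .$$

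A step $\alpha$ amplifies frequencies of size $s$ by at most a constant times $\max\{1,\alpha s^2\}$. A linesearch can therefore be forced to take a very short step only if earlier steps were long. The first lemma turns this into a lower bound on sums of stepsizes.

**Lemma 3.1.** *Let $\alpha_k>0$, $s_k=\rho_{4k}$ and $\Pi_k=\prod_{j<k}\max\{1,\alpha_js_k^2\}$. Suppose that*

$$(\alpha_ks_k^2)^{-k/2}\le B^ks_k\Pi_k\qquad(k\ge1). \tag{3.1}$$

*Then $\sum_{k\le n}\rho_k^{-2p}\lesssim\sum_{k\le n}\alpha_k^p$ for all $n$ and for $p\in\{\frac12,1\}$.*

*Proof.* Let $I_1$ be the set of $k\le n$ with $s_k>2^ks_1$, let $I_2$ be the set of $k\le n$ with $\Pi_k>e^k$, and let $I_3$ consist of the remaining $k\le n$. Since $1\notin I_1$, we have $\sum_{I_1}s_k^{-2p}\le\frac12s_1^{-2p}$. On $I_3$, (3.1) gives $s_k^{-2}\le(2eBs_1)^2\alpha_k$.

Put $N(t)=\sum_{j\le n}\log_+(\alpha_jt)$. If $k\in I_2$ and $s_k^2\le t$, then $k<\log\Pi_k\le N(t)$. So there are at most $N(t)$ such indices, and

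$$\sum_{I_2}s_k^{-2p}\le\int_0^\infty N(t)\,p\,t^{-p-1}dt=\frac1p\sum_{j\le n}\alpha_j^p .$$

The three estimates give $\sum_{k\le n}s_k^{-2p}\lesssim\sum_{k\le n}\alpha_k^p$. Finally, monotonicity of $\rho$ gives

$$\sum_{k\le n}\rho_k^{-2p}\le3+4\sum_{k\le n}s_k^{-2p}\le(3s_1^2+4)\sum_{k\le n}s_k^{-2p}.\qquad\square$$

**Lemma 3.2.** *Suppose that $x_1$ is smooth and that $\xi,\zeta$ preserve smoothness. Then Algorithm 1.1, with or without a warm start, is well defined. With $d_k=d_{Q_k}(Ax_k)$, every $z\in S$ satisfies*

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\alpha_kd_k^2-(1-4\mu)\big(\|y_k-x_k\|^2+\|x_{k+1}-y_k\|^2\big). \tag{3.2}$$

*Under (A1)–(A3), moreover, $\sum_{k\le n}\rho_k^{-2}\lesssim\sum_{k\le n}\alpha_k$. Here (A3) is needed only at the points $x_k$ and $Ax_k$.*

*Proof.* We have $\nabla F_k(x)=d_{Q_k}(Ax)A^*\hat\zeta_k$. This map takes smooth values and is Lipschitz with constant $L_k=\|A^*\hat\zeta_k\|^2$. Thus all trial points are smooth, and every trial value $\alpha$ with $\alpha L_k\le\mu$ passes (1.3). For both versions of the search,

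$$1/\alpha_k\le\max\Big\{1/\gamma,\ \max_{j\le k}L_j/(\mu\ell)\Big\}. \tag{3.3}$$

Inequality (3.2) is obtained as in [23]. Let $w^+=P_{C_k}(w-\alpha_k\nabla F_k(w))$. We have $\langle\nabla F_k(w),w-z\rangle\ge2F_k(w)$ and $\langle\nabla F_k(w^+),w^+-w\rangle\ge-F_k(w)$. The projection inequality then gives

$$\|w^+-z\|^2\le\|w-z\|^2-\|w^+-w\|^2-2\alpha_kF_k(w)+2\alpha_k\|\nabla F_k(w^+)-\nabla F_k(w)\|\,\|w^+-w\| .$$

Adding the cases $w=x_k$ and $w=y_k$ and using (1.3) yields (3.2).

Now assume (A1)–(A3), take $z$ from (A2), and put $h_k=1+\|Ax_k\|$. By (3.2), the quantities $\|x_k\|$, $\|x_k-z\|$, $\|y_k-z\|$ and $\alpha_kd_k^2$ are all $\lesssim1$. By (A1),

$$q(Ax_k)_+\le d_k\le\|Ax_k-Az\|\lesssim h_k\lesssim1+d_k,$$

so $\alpha_kh_k^2\lesssim1$. By (A3) and (2.1), $\omega_k:=|\langle A\hat\xi_k,\hat\zeta_k\rangle|\lesssim h_k$. Write

$$y_k=x_k-\alpha_kd_kA^*\hat\zeta_k-a_k\hat\xi_k,\qquad x_{k+1}=y_k-\alpha_kd_k'A^*\hat\zeta_k-a_k'\hat\xi_k,$$

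where $d_k'=d_{Q_k}(Ay_k)$ and $a_k,a_k'$ are the lengths of the two projection moves. Then, in turn,

$$a_k\le\|x_k-z\|+\alpha_kd_k\omega_k\lesssim1,\qquad d_k'\le d_k+a_k\omega_k\lesssim h_k,\qquad a_k'\le\|y_k-z\|+\alpha_kd_k'\omega_k\lesssim1 .$$

Using (A3) again, we find

$$\|x_{k+1}\|_n\lesssim\|x_k\|_n+\rho_n^n+\alpha_k\big(h_k\rho_{n+1}^{n+1}+\|x_k\|_{n+2}\big).$$

Since $h_k\le s[x_k]_{m+2}$, it follows for $s\ge\rho_{m+2}$ that

$$[x_{k+1}]_m\le B\max\{1,\alpha_ks^2\}\,[x_k]_{m+2}. \tag{3.4}$$

Fix $k$ and take $s=s_k$. Iterating (3.4) gives $[x_j]_{2k+2}\le B^k\Pi_k$ for $j\le k$. By (2.2) and (A3),

$$L_j^k\le\|\hat\zeta_j\|_{2k}\le K(s^{2k}+\|x_j\|_{2k+1})\le B^ks^{2k+1}\Pi_k .$$

With (3.3) this gives $(\alpha_ks^2)^{-k}\le B^ks\Pi_k$. The right side is at least $1$, so (3.1) holds. Lemma 3.1 with $p=1$ finishes the proof. $\square$

**Theorem 3.3.** *Under (A1)–(A3), Algorithm 1.1, with or without a warm start, satisfies*

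$$\min_{k\le n}R(x_k)\le B\Big(\sum_{k\le n}\rho_k^{-2}\Big)^{-1/2},$$

*where $B$ does not depend on $A$. If $\sum\rho_k^{-2}=\infty$, then $\liminf R(x_k)=0$, and all subsequences along which $R(x_k)\to0$ converge weakly to the same $x^*\in S$. If also $D(A)$, with the graph norm, embeds compactly in $H_1$, then $\|x_k-x^*\|\to0$.*

*Proof.* Since $y_k\in C_k$, we have $c(x_k)\le\|x_k-y_k\|$. Also $q(Ax_k)\le d_k$. Summing (3.2) gives $\sum\alpha_kR(x_k)^2\lesssim1$. Lemma 3.2 now yields the rate and the claim about the lower limit.

Along a subsequence with $R(x_k)\to0$, the points $x_k$ and $Ax_k$ are bounded by (3.2) and (A1). Lemma 2.1 gives the common weak limit $x^*\in S$. In the compact case such a subsequence converges in norm. The whole sequence then does, since $\|x_k-x^*\|$ is nonincreasing. $\square$

To show that the condition is sharp, we compute the iteration for $c=0$ and $q(y)=(\|y-b\|-r)_+$, where $r\ge0$ and $b$ is a smooth vector in the range of $A$. Put $e_k=Ax_k-b$ and suppose that $\|e_k\|>r$. Then

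$$L_k=\|A^*e_k\|^2/\|e_k\|^2>0,\qquad \nabla F_k(x_k-tg)=(1-tL_k)_+\,g,\quad\text{where } g=\nabla F_k(x_k).$$

The test (1.3) fails if $\alpha L_k>1$. Otherwise it reads $\alpha L_k\le\mu(2-\alpha L_k)$. So it is equivalent to $\alpha L_k\le\kappa$, where $\kappa=2\mu/(1+\mu)<2/5$, and

$$x_{k+1}=x_k-\tau_kA^*e_k,\qquad e_{k+1}=(I-\tau_kAA^*)e_k,\qquad \tau_k=\Big(1-\frac r{\|e_k\|}\Big)\alpha_k(2-\alpha_kL_k). \tag{3.5}$$

**Theorem 3.4.** *Fix $\gamma,\ell,\mu$ and a weight with $\sum\rho_k^{-2}<\infty$. Let $A=d/dt$ on $L^2(\mathbb R/2\pi\mathbb Z)$, $c=0$ and $x_1=0$. There is a ball $Q$ such that the problem with $q=d_Q$ satisfies (A1)–(A3) for some $K$, but Algorithm 1.1 has $R(x_k)\ge3/8$ for all $k$ and has no weak cluster point in $S$.*

*Proof.* We place the frequencies of $b$ where no step can cancel them.

Put $a=(1-2r)(2-\kappa)$ and $a'=\ell(2-\kappa\ell)$. Since $2-\kappa-a'=(1-\ell)(2-\kappa-\kappa\ell)>0$, we can fix $r\in(0,\frac18]$ with $a'<a$. Note that $a>1$. Whenever $\|e_k\|\ge\frac12$, (3.5) gives $\tau_k\ge a\alpha_k$ and

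$$\min\{\gamma,\kappa\ell/L_k\}\le\tau_k\le1/L_k . \tag{3.6}$$

If $\alpha_k<\gamma$, then $\alpha_kL_k>\kappa\ell$, so $\tau_k\le a'\alpha_k/\ell$. Hence $\tau_k$ avoids all the intervals $(a'\gamma\ell^m,a\gamma\ell^m)$, $m\ge0$.

For large $m$, the middle third of this interval contains the reciprocal of a square integer. Put $\eta=\kappa\ell/8$ and $\delta=(a-a')/(3a)$. Letting $m$ run through a suitable arithmetic progression, we obtain positive integers $\omega_j$ such that the numbers $\lambda_j=\omega_j^2$ satisfy

$$\lambda_j\le\eta\lambda_{j+1},\qquad \sup_j\lambda_{j+1}/\lambda_j<\infty,\qquad |1-\tau_k\lambda_j|\ge\delta\ \text{ whenever }\|e_k\|\ge\tfrac12 . \tag{3.7}$$

Define $n_j=j+\lceil\sum_{i\ge1}\log_+(2\omega_j/\rho_i)\rceil$. Since $(2\omega_j/\rho_n)^n\le e^{n_j-j}$, we have

$$3^{-n_j}(1+\lambda_j)^{n/2}\le3^{-j}\rho_n^n . \tag{3.8}$$

The $\omega_j$ grow geometrically, so $\sum_j\omega_j^{-2}\log_+(2\omega_j/\rho_i)\lesssim\rho_i^{-2}$. Therefore $\sum_jn_{j+1}/\lambda_j<\infty$. Choose $J$ such that

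$$\lambda_J\ge\max\{4/\gamma,1/\eta\},\qquad \frac2{\eta\delta^2}\sum_{j\ge J}\frac{n_{j+1}}{\lambda_j}\le\frac12, \tag{3.9}$$

and then redefine $n_J=0$. With $\varphi_m(t)=\pi^{-1/2}\cos mt$, let $Q$ be the ball of radius $r$ centered at

$$b=-\varphi_1-\sum_{j\ge J}3^{-n_j}\varphi_{\omega_j}.$$

The vector $b$ has mean zero, so it is in the range of $A$. It is of class $\rho$ by (3.8) and because $\rho_n\to\infty$. Thus (A1)–(A3) hold. Also $\|b\|^2\le3$.

We prove by induction that $\langle e_k,\varphi_1\rangle\ge\frac12$. This holds for $k=1$. Assume it up to $k$, and fix $j\ge J$. For $i\le k$ write $e_i=e_i'+e_i''$, where $e_i''$ contains the frequencies $\ge\omega_j$, and set

$$O_i=\frac{\|A^*e_i''\|^2}{\lambda_j\|e_i'\|^2}.$$

The eigenvalues of $AA^*$ present in $e_i'$ are at most $\eta\lambda_j$. Hence

$$\lambda_jO_i/(1+O_i)\le L_i\le\lambda_j(\eta+O_i). \tag{3.10}$$

Step $i$ multiplies the coefficients of $e_i'$ by factors of modulus at most $\max\{1,\eta\tau_i\lambda_j-1\}$. It multiplies those of $e_i''$ by factors of modulus at least $\max\{\delta,\tau_i\lambda_j-1\}$. So $O_{i+1}\ge\delta^2O_i$ always, and $O_{i+1}\ge9O_i$ if $\tau_i\lambda_j\ge4$. By (3.6), (3.9) and (3.10), the latter condition holds whenever $O_i\le\eta$. Thus

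$$O_{i+1}\ge\min\{9O_i,\eta\delta^2\}\quad(i<k),\qquad O_1\ge9^{-n_j}/3 .$$

For $n_j<i\le k$ we obtain $O_i\ge\eta\delta^2$, and hence $\tau_i\le1/L_i\le2/(\eta\delta^2\lambda_j)$. Using this for $n_j<i\le n_{j+1}$ and summing over $j$ gives $\sum_{i\le k}\tau_i\le\frac12$ by (3.9). So $\langle e_{k+1},\varphi_1\rangle=\prod_{i\le k}(1-\tau_i)\ge\frac12$, which completes the induction.

It follows that $R(x_k)\ge\frac12-r\ge\frac38$. Also $\langle x_k-z,A^*\varphi_1\rangle\ge\frac12-r$ for all $z\in S$, so no weak cluster point lies in $S$. $\square$

With a warm start, the same series decides convergence for an individual equation.

**Theorem 3.5.** *Let $b$ be a smooth unit vector in the range of $A$. Apply Algorithm 1.1 with a warm start to the equation $Ax=b$. Then $x_k$ converges in norm to some $x^*$. If*

$$\sum_{n\ge1}\|b\|_n^{-2/n}=\infty, \tag{3.11}$$

*then $x^*\in S$. If (3.11) fails and $\nu_b$ is not purely atomic, then $x^*\notin S$.*

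*Proof.* If some $e_k$ vanishes, then the iteration is stationary from there on and $\nu_b$ has finite support, so all claims hold. Otherwise (3.5) holds with $\alpha_k\le\tau_k\le2\alpha_k$, and $\sum\tau_k\|e_k\|^2<\infty$ by (3.2).

For norm convergence we use the argument of [12]. Fix $z\in S$. Given $j\le k$, let $l\in[j,k]$ minimize $\|e_l\|$. For $m\in\{j,k\}$,

$$|\langle x_m-x_l,x_l-z\rangle|\le\sum_{i=j}^{k}\tau_i|\langle e_i,e_l\rangle|\le\sum_{i\ge j}\tau_i\|e_i\|^2 .$$

Since $\|x_k-z\|$ converges, this shows that $\|x_m-x_l\|\to0$ as $j\to\infty$. So $\{x_k\}$ is a Cauchy sequence.

The numbers $\rho_n=2\|b\|_n^{1/n}$ form a weight. Assume (3.11). If $\inf\|e_k\|>0$, then (A3) holds at all points $Ax_k$, as in the example of a ball. Lemma 3.2 then gives $\sum\alpha_k=\infty$, contradicting $\sum\tau_k\|e_k\|^2<\infty$. So a subsequence of $e_k$ tends to zero, and $Ax^*=b$ because $A$ is closed.

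Now suppose that (3.11) fails. Put $\pi_k(\lambda)=\prod_{j\le k}(1-\tau_j\lambda)$. Since $-\pi_k(AA^*)b=A(x_{k+1}-z)$, we have

$$\int\frac{\pi_k^2}{1+\lambda}\,d\nu_b\le\|x_{k+1}-z\|^2\le\|z\|^2 .$$

The $\alpha_j$ are nonincreasing, so $|\pi_k(\lambda)|\ge(\alpha_k\lambda/2)^k$ for $\lambda\ge2/\alpha_k$. Splitting the integral at $2/\alpha_k$ gives

$$\|b\|_{2k-1}^2=\int(1+\lambda)^{2k-1}d\nu_b\le(1+2/\alpha_k)^{2k}(1+\|z\|^2).$$

Hence $\alpha_k=O(\rho_{2k-1}^{-2+1/k})$. Considering separately $\rho_{2k-1}\le2^k$ and $\rho_{2k-1}>2^k$, we get $\alpha_k=O(\rho_k^{-2}+2^{-k})$. Thus $\sum\tau_k<\infty$, and $\pi_k$ converges locally uniformly to a function $P$ whose only zeros are the points $1/\tau_j$.

For $T>0$ let $v=(\mathbf 1_{[0,T]}P)(AA^*)b$, which lies in $D(A^*)$. If $x^*\in S$, then

$$\int_{[0,T]}P^2d\nu_b=-\lim_k\langle e_{k+1},v\rangle=-\lim_k\langle x_{k+1}-x^*,A^*v\rangle=0$$

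for every $T$. So $\nu_b$ is carried by the zeros of $P$ and is purely atomic. $\square$

We next pass the threshold $\sum\rho_k^{-2}=\infty$ by adding inertia. Put $F(x)=\frac12d_Q(Ax)^2$ and $\nabla F(x)=A^*(I-P_Q)Ax$. The following method is FISTA [3] with the stepsize-dependent inertia of [21]. As in [17], the test allows a small slack.

**Algorithm 3.6.** Put $x_0=x_1$, $t_0=0$ and $\alpha_0=\gamma$. For a trial value $\alpha_k$, let $t_k\ge1$ solve $\alpha_kt_k(t_k-1)=\alpha_{k-1}t_{k-1}^2$, and compute

$$w_k=x_k+\frac{t_{k-1}-1}{t_k}(x_k-x_{k-1}),\qquad x_{k+1}=P_C(w_k-\alpha_k\nabla F(w_k)).$$

Accept the first of $\alpha_{k-1},\alpha_{k-1}\ell,\alpha_{k-1}\ell^2,\dots$ for which $d=x_{k+1}-w_k$ satisfies

$$\|Ad\|^2\le\|d\|^2/\alpha_k+4^{-k}. \tag{3.12}$$

**Theorem 3.7.** *Under (A2) and (A4), Algorithm 3.6 is well defined. For $n\ge1$ we have $x_{n+1}\in C$ and*

$$d_Q(Ax_{n+1})\le B\Big(\sum_{k\le n}\rho_k^{-1}\Big)^{-1},$$

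*where $B$ does not depend on $A$. If $\sum\rho_k^{-1}=\infty$ and $Q$ is bounded, then $x_k$ converges weakly to a point of $S$.*

*Proof.* Let $s\ge\rho_{m+2}$. By (A4) and (2.1), we have $[P_Cx]_m\lesssim[x]_m$ and $[\nabla F(x)]_m\lesssim s^2[x]_{m+2}$. Every trial has $t_j\ge t_{j-1}$, so its inertial coefficient has modulus at most $1$. The points $w$ and $x'$ of a trial $\alpha$ at iteration $j$ therefore satisfy

$$[w]_m+[x']_m\le B\max\{1,\alpha s^2\}\max\{[x_j]_{m+2},[x_{j-1}]_{m+2}\}. \tag{3.13}$$

In particular, $\|d\|_2$ stays bounded during each search. Since

$$\|Ad\|^2\le\|d\|\,\|d\|_2\le\|d\|^2/\alpha+\alpha\|d\|_2^2/4,$$

the search terminates.

We now verify (3.1). Fix $k$ and take $s=s_k$. By (3.13), $[x_j]_{2k+2}\le B^k\Pi_k$ for $j\le k$. Put $\alpha=\alpha_k/\ell$. If $\alpha_k=\gamma$ or $\alpha s^2\ge1$, then (3.1) is immediate. Otherwise $\alpha$ was rejected at some iteration $j\le k$. The corresponding $d$ has $\|d\|_1>\max\{2^{-k},\|d\|/\sqrt\alpha\}$. By (2.2) and (3.13),

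$$2^{-k}\alpha^{-(2k-1)/2}\le\|d\|_{2k}\le B^ks^{2k}\Pi_k .$$

Since $\alpha s^2<1$ and $2k-1\ge k$, this implies (3.1). Lemma 3.1 with $p=\frac12$ gives

$$\sum_{k\le n}\rho_k^{-1}\lesssim\sum_{k\le n}\sqrt{\alpha_k}. \tag{3.14}$$

The function $\frac12d_Q^2$ is convex with a 1-Lipschitz gradient. Together with (3.12) and the projection inequality, this shows for $u\in C\cap D(A)$ that

$$2\alpha_kF(x_{k+1})\le2\alpha_kF(u)+\|w_k-u\|^2-\|x_{k+1}-u\|^2+\alpha_k4^{-k}.$$

Take $u=(1-1/t_k)x_k+z/t_k$ with $z\in S$, noting that $t_1=1$, and multiply by $t_k^2$. With $T_k=\alpha_kt_k^2$ and $u_k=x_{k-1}+t_{k-1}(x_k-x_{k-1})$, we obtain

$$E_{k+1}(z)\le E_k(z)+4^{-k}T_k,\qquad E_k(z):=2T_{k-1}F(x_k)+\|u_k-z\|^2 .$$

From $T_k-T_{k-1}=\sqrt{\alpha_kT_k}$ we get $\frac12\sqrt{\alpha_k}\le\sqrt{T_k}-\sqrt{T_{k-1}}\le\sqrt{\alpha_k}$. So $T_k\le\gamma k^2$ and $E_k(z)$ converges. For $z$ as in (A2) we have $E_k(z)\lesssim1$, and the rate follows from (3.14).

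For weak convergence we use the idea of [5, 14]. Subtracting $E_k(z')$ from $E_k(z)$ shows that $\langle u_k,z-z'\rangle$ converges for $z,z'\in S$. Moreover,

$$x_{k+1}=T_k^{-1}\sum_{j\le k}(T_j-T_{j-1})u_{j+1},\qquad T_k\to\infty .$$

So $\{x_k\}$ is bounded and $\langle x_k,z-z'\rangle$ converges. Since $Q$ is bounded, so is $\{Ax_k\}$. Lemma 2.1, with $c=d_C$ and $q=d_Q$, completes the proof. $\square$

The matching lower bound is a weighted version of the classical bound for bounded operators [16].

**Theorem 3.8.** *Let $\rho$ be a weight and $1\le n\le\infty$, and suppose that $\Sigma=\sum_{k\le n}\rho_k^{-1}<\infty$. There is an equation $Ax=b$ on $\mathbb R^n$, or on $\ell^2$ if $n=\infty$, that satisfies (A2) and (A4) with $K=\rho_1$ and has the following property. Every point $x$ produced by a span method with fewer than $n$ applications of $A^*$ satisfies $\|Ax-b\|\ge1/(3\Sigma)$.*

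*Proof.* Put $r_k=\rho_k/3$, $r_0=0$ and $h=(3\Sigma)^{-1/2}$. Define $A$ on its maximal domain by

$$(Ax)(k)=\sqrt{r_k}\,\big(\sqrt{r_k}\,x(k)-\sqrt{r_{k-1}}\,x(k-1)\big).$$

This operator is closed and densely defined, and $A^*$ acts on finitely supported vectors as the transposed matrix. The unit vector $z(k)=h/\sqrt{r_k}$ solves $Az=b$, where $b=(h\sqrt{r_1},0,0,\dots)$ and $\|b\|\le r_1$.

Applying $A^*$ and $A$ alternately to $b$, at most $m$ times in all, involves only the first $m$ coordinates. The corresponding block of $A$ has norm at most $2r_m$. Expanding $(I+AA^*)^m$ gives

$$\|b\|_m^2\le(1+4r_m^2)^m\|b\|^2\le\rho_m^{2m}\|b\|^2,$$

so (A2) and (A4) hold.

By (2.3), a point $x$ as in the statement is finitely supported, with $x(n)=0$ if $n<\infty$. Telescoping gives $\sum_kr_k^{-1/2}(Ax-b)(k)=-h$. By the Cauchy–Schwarz inequality, $\|Ax-b\|\ge h^2$. $\square$

**Remark 3.9.** *By (3.1), $1/\alpha_n\lesssim\rho_{4n}^8$. So the first $n$ iterations of Algorithm 3.6 contain $O(\log\rho_{4n})$ rejected trials. For weights of at most exponential growth, its rate is thus optimal among span methods, up to a constant, even when all trials are counted.*

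We finally drop (A1)–(A4) and return to half-spaces. An *invariant pair* consists of subspaces $D_i\subset H_i$ of smooth vectors with $AD_1\subset D_2$ and $A^*D_2\subset D_1$. A problem has *data in* $(D_1,D_2)$ if $x_1\in D_1$, $\xi(D_1)\subset D_1$ and $\zeta(D_2)\subset D_2$. Its solutions need not lie in $D_1$.

Put $G(x,v)=Ax-v$, so that $G^*v=(A^*v,-v)$ and $GG^*=I+AA^*$. We replace the linesearch by searches over planes, each a least-squares problem in two unknowns. These are conjugate gradient steps [13].

**Algorithm 3.10.** Put $v_1=Ax_1$. Given $(x_k,v_k)$, form $C_k$ and $Q_k$ by (1.2), with $v_k$ in place of $Ax_k$. Set

$$p_{-1}=p_0=(P_{C_k}x_k,\ P_{Q_k}v_k).$$

While $\|Gp_j\|>1/k$, let $p_{j+1}$ minimize $\|Gp\|$ over

$$p\in p_j+\operatorname{span}\{G^*Gp_j,\ p_j-p_{j-1}\}. \tag{3.15}$$

Let $(x_{k+1},v_{k+1})$ be the first $p_j$ with $\|Gp_j\|\le1/k$.

**Theorem 3.11.** *For an invariant pair $(D_1,D_2)$, the following are equivalent.*

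(a) *Every vector of $D_2$ is determinate.*

(b) *For every consistent problem with data in $(D_1,D_2)$, Algorithm 3.10 is well defined, $R(x_k)\to0$, and $(x_k,Ax_k)\rightharpoonup(x^*,Ax^*)$ for some $x^*\in S$.*

(c) *For every such problem, some span method produces points with arbitrarily small residual.*

*Proof.* (a)$\Rightarrow$(b). All points of the algorithm lie in $D_1\times D_2$. Consider one inner loop. Let $M=GG^*$ and $g=Gp_0$, and let $\nu$ be the spectral measure of $g$ with respect to $M$. It is determinate and carried by $[1,\infty)$.

Let $\pi_j$ minimize $\int\pi^2d\nu$ over the polynomials of degree at most $j$ with $\pi(0)=1$. Until the minimum reaches zero, these are the orthogonal polynomials of $\lambda\,d\nu$, normalized at $0$. Their zeros are positive, and their three-term recurrence shows that

$$\pi_{j+1}\in\pi_j+\operatorname{span}\{\lambda\pi_j,\ \pi_j-\pi_{j-1}\},\qquad \pi_{-1}=\pi_0=1 .$$

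Write $\pi_j=1-\lambda\sigma_j$. Since $G$ is injective on $G^*D_2$, induction using (3.15) gives

$$p_j=p_0-G^*\sigma_j(M)g,\qquad Gp_j=\pi_j(M)g .$$

By Lemma 2.2, $\int\pi_j^2d\nu\to\Lambda(\nu)=0$. So the inner loop terminates.

Let $\bar w=(z,Az)$ with $z\in S$. The polynomial $\sigma_j-\sigma_j(0)\pi_j$ has degree at most $j$ and vanishes at $0$. It is therefore orthogonal to $\pi_j$ in $L^2(\nu)$. Also $\sigma_j(0)=-\pi_j'(0)\ge0$. Hence

$$\langle p_0-p_j,p_j-\bar w\rangle=\int\sigma_j\pi_j\,d\nu=\sigma_j(0)\int\pi_j^2\,d\nu\ge0,$$

and so $\|p_j-\bar w\|\le\|p_0-\bar w\|$. For $w_k=(x_k,v_k)$, this and the projection inequality give

$$\|w_{k+1}-\bar w\|^2\le\|w_k-\bar w\|^2-d_{C_k}(x_k)^2-d_{Q_k}(v_k)^2 .$$

Thus $\{w_k\}$ is bounded and both distances tend to zero. The subgradients are bounded, so $c(x_k)_+\to0$ and $q(v_k)_+\to0$. Since $Ax_k-v_k\to0$ and $q$ is Lipschitz on bounded sets, $R(x_k)\to0$. All weak cluster points of $w_k$ lie in $C\times Q$ and in the graph of $A$. Lemma 2.1(1) gives (b).

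(b)$\Rightarrow$(c) holds because Algorithm 3.10 is a span method.

(c)$\Rightarrow$(a). Suppose that $y\in D_2$ is not determinate, and put $b=AA^*y$. Then $\nu_b=\lambda^2\nu_y$. This measure is not determinate either, since two distinct measures of equal mass remain distinct after multiplication by $\lambda^2$. The equation $Ax=b$ is consistent and has data in $(D_1,D_2)$. By (2.3) and Lemma 2.2, every point produced by a span method satisfies

$$\|Ax-b\|^2\ge\Lambda(\nu_b)>0 . \tag{3.16}$$

So (c) fails. $\square$

**Remark 3.12.** *The linear ingredient of Theorem 3.11 is classical moment theory. The theorem shows that convex constraints, even when accessed only through half-spaces, create no further obstruction.*

## 4. Examples in signal recovery

The following examples are consequences of the theorems and involve no numerical experiments.

**Example 4.1.** Let $A=d/dt$ on $L^2(\mathbb R)$. We recover a signal $z$ from $b=z'$, scaled so that $\|b\|=1$. The measure $\nu_b$ has no atoms.

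**Case 1:** $z(t)$ is a multiple of $e^{-t^2}$. By Plancherel's theorem, $\|b\|_n^{1/n}$ has order $\sqrt n$. By Theorem 3.5, Algorithm 1.1 with a warm start converges to $z$.

**Case 2:** $z(t)$ is a multiple of $1/(1+t^2)$. Now $\|b\|_n^{1/n}$ has order $n$. For every choice of $\gamma,\ell,\mu$, the same algorithm converges in norm to a function different from $z$. Algorithm 3.6 converges weakly to $z$, with residual $O(1/\log n)$.

**Case 3:** The Fourier transform of $z$ is a multiple of $e^{-\sqrt{|\omega|}}$. In the variable $u=\lambda^{1/4}$, the measure $\nu_b$ has density proportional to $u^5e^{-2u}$. Multiplying this density by $1+\cos2u$ changes no moment in $\lambda$, as in Stieltjes' classical example. So $b$ is not determinate, and by (3.16) no span method drives the residual to zero.

**Example 4.2.** Let $A=\nabla$ on $L^2(\mathbb T^d)$. Given a real-analytic observation $\bar x$, we seek a nearby signal whose graph has small area:

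$$c(x)=\|x-\bar x\|^2-\sigma^2,\qquad q(y)=\int_{\mathbb T^d}\sqrt{1+|y|^2}\,dt-\beta .$$

The real-analytic functions and vector fields form an invariant pair, and the gradients of $c$ and $q$ preserve it. An analytic $y$ has $\|y\|_n^{1/n}=O(n)$, so it is determinate. If the constraints are consistent and $x_1$ is analytic, Algorithm 3.10 converges to a solution weakly in $H^1(\mathbb T^d)$, and hence strongly in $L^2$.

Analyticity alone gives no such guarantee for Algorithm 1.1. With $\rho_n=2n^{2/3}$, Theorem 3.4 provides a ball constraint whose center is an entire function and on which that algorithm stalls.

## 5. Conclusions

Projection methods for the problem **(SFP)** can work without a finite operator norm. Under the stated regularity assumptions, the threshold is $\sum\rho_n^{-2}=\infty$ for the two-step linesearch of [23] and $\sum\rho_n^{-1}=\infty$ for the best span method. For data in an invariant pair, the exact condition is moment determinacy. With an unbounded operator, inertia can therefore change whether a problem is solved at all.

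All results assume exact arithmetic. The bounds of Theorems 3.3 and 3.7 hold uniformly over matrices of any size and norm whose data share the same $K$ and $\rho$. We do not know whether the whole sequence in Theorem 3.3 converges weakly without compactness, or whether Theorem 3.5 holds without a warm start.
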